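# Identifying clinician beliefs and double standards in diagnoses using laboratory noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equally ill patients from two groups may be diagnosed at different rates because clinicians apply a double standard, hold distorted beliefs, or reason correctly from different base rates. The direct effect estimated by proximal mediation adds these causes together. Existing observational methods for separating them need the true outcome, and they either give bounds or rely on random assignment or a parametric model of the decision maker's information. In this work, we show that noise in the laboratory results a clinician reads can serve as an experiment. If those results are varied enough and are read by Bayes' rule, one binary diagnosis and two health proxies identify each group's diagnostic threshold. They also identify the entire joint distribution of the patient's hidden health and the clinician's unrecorded beliefs, which may be arbitrarily distorted. With much less variation, we identify the decision criterion of a Bayesian clinician whose private information is unknown. For Gaussian noise the criterion is the unique solution of a linear moment equation, which gives a root-$n$ test of bias.

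**Keywords:** implicit bias, proximal causal inference, outcome tests, identification

## 1. Introduction

Implicit bias is a property of judgment. A biased clinician forms a distorted view of a patient, or demands stronger evidence before acting, because of the group to which the patient belongs. Health records contain neither the clinician's view nor the patient's true health. They contain test results, questionnaires and a diagnosis.

Liu, Altman and Syrgkanis [1] proposed to audit such records by treating health as a hidden mediator. They use two sets of proxies to identify the controlled direct effect $\theta$ of a patient attribute on the diagnosis, and they read $\theta\ne0$ as evidence of implicit bias. The parameter does measure unequal treatment of equally ill patients. However, clinicians do not see the true health state either. An accurate clinician with a single standard can produce $\theta\neq0$ when prevalence differs between groups [2], and a biased one can produce $\theta=0$ (Section 3.1).

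Separating these cases is difficult even when the true state is recorded. Becker's outcome test [3] concerns the patients at the margin of diagnosis, and the clinician's private information hides who they are. This is the inframarginality problem [4]. Furthermore, a stricter standard and a distorted prior can generate identical decisions [5].

In this work, we address both obstacles within the causal graph of [1]. Among patients with the same health, laboratory noise changes the evidence in front of the clinician at random. The noise is unobserved, but a second proxy lets us recover its effect. We prove three identification results.

1. If the laboratory results are rich, the data determine each group's threshold and the joint law of true health and the clinician's beliefs (Theorem 1 and Corollary 1). The effect $\theta$ then splits into identified parts due to double standards, distorted beliefs and accurate inference. Repeated readings of one biomarker with Student-$t$ errors are rich (Lemma 1).
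2. If the clinician is Bayesian, local variation in the laboratory results identifies the decision criterion, with no model of the private information (Theorem 2).
3. With Gaussian noise, an affine criterion is the only one that makes a certain observable matrix symmetric (Theorem 3). This gives a closed-form estimator and a test (Theorem 4).

*Scope:* the results are mathematical. We analyze no patient data and draw no conclusion about any health system.

## 2. Method

### 2.1. Background

#### 2.1.1. Overview

As in [1], $D\in\{0,1\}$ is the attribute, $Y\in\{0,1\}$ the diagnosis and $M$ the hidden health state. The proxies $X$ are laboratory results that the clinician reads. The proxies $Z$ are not seen by the clinician and may be affected by $D$. We work within one stratum of the covariates $W$ and omit them. The symbols $P_d$ and $\mathbb E_d$ denote conditioning on $D=d$, and $B(f)=\int f\,dB$ for a measure $B$.

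The state $M$ lies in a compact metric space $\mathcal M$, and $C(\mathcal M)$ denotes the continuous functions with the uniform norm. We describe the clinician by two objects:

- The **impression** $Q$ is a random probability measure on $\mathcal M$. It is what the clinician believes about this patient apart from the laboratory results.
- The **standard** $u_d\in C(\mathcal M)$ gives the net benefit that the clinician attaches to diagnosing a patient of group $d$ in each state. It takes both signs.

**Assumption 1 (Decisions).** Given $M=m$, the results $X$ have a density $p(x\mid m)>0$ that is continuous in $m$ and common to both groups. Given $(M,D)$, the variables $X$, $Q$ and $Z$ are mutually independent. With $\ell_x=p(x\mid\cdot)$, the diagnosis is

$$
Y=\mathbf 1\Big\{\int u_D(m)\,\ell_X(m)\,Q(dm)>0\Big\}.\tag{1}
$$

Thus the clinician updates the impression on the laboratory results and diagnoses when the expected benefit is positive. The joint law of $(M,Q)$ in each group is unrestricted. Impressions may reflect an unrecorded examination, a stereotype, disbelief of reported pain, or inattention. We call the clinician **unbiased** if $u_1$ is a positive multiple of $u_0$ and impressions are calibrated, meaning that $P_d(M\in\cdot\mid Q)=Q$.

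The likelihood $\ell_X$ is a random element of $C(\mathcal M)$. Let $\mathcal L$ be the closure of the set of positive multiples of points in its support. This set collects the likelihood shapes that the laboratory can approximately produce.

**Assumption 2 (Proxies).** The density $p$ is known, and $\mathcal L$ spans a dense subspace of $C(\mathcal M)$. For bounded $a$, if $\mathbb E_d[a(M)\mid Z]=0$ then $a(M)=0$ almost surely under $P_d$.

The last two requirements are completeness conditions of the kind usual in proximal inference. A quantity is *identified* if it agrees in any two models that satisfy the stated assumptions and give the same law of $(D,X,Z,Y)$.

#### 2.1.2. Related works

Marginal outcomes have been estimated from quasi-random assignment of judges [6]. Thresholds and skill have been estimated by adding a parametric signal model [7,8], or from a parametric model alone [4]. Gaebler and Goel [9] obtain the sign of a threshold difference under a likelihood ratio ordering, when two simpler tests agree. Methods that leave private information unrestricted give inequalities and, in general, set identification [10–12]. Zhang, Ying and Miao [13] identify a latent deserved decision under one-sided restrictions on unfairness. Bohren et al. [5] show that tastes and beliefs are confounded in a normal model, and propose eliciting beliefs or varying the number of signals.

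The closest result to Theorem 1 is due to Lu [14], who identifies a distribution of beliefs from random choices over a rich family of menus with known state-contingent payoffs. Beliefs can also be separated from utilities through informational treatments [15] or elicitation [16]. An auditor of health records has one menu, controls no payoffs and never sees the state. Moreover, likelihoods are positive, so they never change the sign pattern of the payoff. The half-space arguments used for rich menus and random coefficients [14,17] therefore do not apply directly. To our knowledge, point identification in this setting is new, as is the uniqueness statement in Theorem 3.

We borrow several ideas. Eckles et al. [18] use measurement noise as a source of randomization in regression discontinuity designs. For two observed states, reading a threshold from the slope of an ROC curve is classical [19]. Our proxy step follows [20,21]. Recovery of a measure from restricted linear functionals has precedents in [22,23]. The lattice construction in Lemma 1 is inspired by approximation with neutral distributions of charges [24], and Lemma 4 uses Stein–Hudson integration by parts [25].

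### 2.2. Our method

Rule (1) depends on the standard and the impression only through the signed measure

$$
B(dm)=\frac{u_D(m)\,Q(dm)}{Q(|u_D|)}.
$$

The law of $(M,B)$ is therefore the most that any analyst could learn about the clinician, even one who observed $M$. Our main result is that all of it can be learned. Call the laboratory **rich** if $\mathcal L$ contains every positive continuous function. All proofs are in the Appendix.

**Theorem 1 (Identification).** *Suppose Assumptions 1 and 2 hold, the laboratory is rich, and $Q$ has full support almost surely. Then the joint law of $(M,B)$ in each group is identified.*

Full support means that the clinician rules out no health state before reading the results. Richness may appear to require infinitely many measurements per patient when health is continuous. The next lemma shows that finitely many suffice.

**Lemma 1 (Rich laboratories).** *The laboratory is rich in each of the following cases.*

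*(a) $\mathcal M$ is finite and $X=\mu(M)+\varepsilon$, where $\varepsilon$ is independent nondegenerate Gaussian noise and the vectors $\mu(m)$ are affinely independent.*

*(b) $X$ consists of $N$ readings $\mu(M)+\varepsilon_i$, where $\mu:\mathcal M\to\mathbb R$ is continuous and one-to-one. The count $N$ is finite with unbounded support. The errors are i.i.d. with density $e^{g}$, where $g\in C^2$ is even, $g''$ is integrable and $g'(x)\to0$ as $x\to\infty$. The count and the errors are independent of each other and of $M$.*

Case (a) is the analogue of the rank condition in [1] for a categorical state. Case (b) covers every Student-$t$ error law.

We can now separate standards from beliefs. When the two groups have equivalent laws of $M$, write

$$
\theta(Y)=\mathbb E\big[\mathbb E[Y\mid D=1,M]-\mathbb E[Y\mid D=0,M]\big]
$$

for the controlled direct effect of [1]. Let $Y'$ be the diagnosis (1) with the standard $u_0$ applied to both groups. Let $Y''$ be the diagnosis when, in addition, $Q$ is replaced by its calibrated version $P_D(M\in\cdot\mid Q)$. Thus $Y''$ is the diagnosis of an unbiased clinician who has the information contained in the actual impressions.

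**Corollary 1 (Standards and beliefs).** *In Theorem 1, let $\mathcal M$ be connected and let $u_d=v-t_d$ for a known continuous severity score $v$. Suppose $Q\{v=t_D\}=0$ almost surely. Then the thresholds $t_0,t_1$ and the joint law of $(M,Q)$ in each group are identified. So is every term in*

$$
\theta(Y)=\underbrace{\theta(Y)-\theta(Y')}_{\text{double standard}}+\underbrace{\theta(Y')-\theta(Y'')}_{\text{distorted beliefs}}+\underbrace{\theta(Y'')}_{\text{accurate inference}}.
$$

Theorem 1 uses every likelihood shape, including rare ones. Much less variation is needed if the only distortion of beliefs is in the prior.

**Assumption 3 (Bayesian use of private signals).** There is a signal $S$, in a standard Borel space, such that $X,S,Z$ are mutually independent given $(M,D)$ and

$$
Q(dm)\propto\kappa_D(m)\,P_D(M\in dm\mid S)
$$

for positive continuous functions $\kappa_0,\kappa_1$.

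Here $\kappa_d$ is the stereotype, the ratio of the clinician's prior to the true one. The law of $S$ is unknown and may differ between groups. Rule (1) becomes

$$
Y=\mathbf 1\{\mathbb E_D[c_D(M)\mid X,S]>0\},\qquad c_d=\kappa_du_d.
$$

We call $c_d$ the **criterion**. An unbiased clinician has proportional criteria. Conversely, a clinician whose criteria are positive multiples of each other acts exactly like an unbiased one.

**Theorem 2 (Identification from local variation).** *Suppose Assumptions 1–3 hold and $c_d$ lies in a linear subspace $\mathcal C\subseteq C(\mathcal M)$. Suppose there are a positive $\ell_*\in C(\mathcal M)$ and a convex set $\mathcal O$, open in $\mathcal C$, such that:*

*(i) $\ell_*e^f\in\mathcal L$ for every $f\in\mathcal O$;*

*(ii) with positive probability, $P_d(M\in\cdot\mid S)$ has full support and the decision $\mathbf 1\{\mathbb E_d[(c_d\ell_*e^f)(M)\mid S]>0\}$ takes both values as $f$ ranges over $\mathcal O$.*

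*Then $c_d$ is identified within $\mathcal C$ up to a positive factor.*

The set $\mathcal O$ may be arbitrarily small, provided that it changes some diagnoses. For finite $\mathcal M$, condition (i) holds with $\mathcal C=C(\mathcal M)$ whenever the support of the vector of log likelihood ratios has an interior point. No functional form is then imposed on the noise, the standard, the stereotype or the private signal.

We next specialize to linear proxies, as in [1]. Here Assumption 2 is not needed.

**Assumption 4 (Linear proxies).** The set $\mathcal M\subset\mathbb R^r$ lies in no hyperplane. We have $X=M+\varepsilon$, where $\varepsilon\sim N(0,\Psi)$ is independent of $(M,D,S,Z)$ and $\Psi\succ0$ is unknown to the analyst. Further, $Z=(Z_1,Z_2)$ has two blocks that are independent given $(M,D)$, have finite second moments, and satisfy $\mathbb E_d[Z_k\mid M]=\alpha_{kd}+G_{kd}M$. The unknown matrices $G_{kd}$ have full column rank.

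The model $X=FM+\varepsilon$ with more than $r$ laboratory results reduces to this one. Choose $r$ linear combinations $HX$ with $HF$ invertible, and rename $HFM$ as $M$. The remainder $X-\Psi H^\top(H\Psi H^\top)^{-1}HX$ has noise independent of $H\varepsilon$ and can be included in $S$.

Within group $d$, define the observable score

$$
M_1=\mathbb E_dX+\mathrm{Cov}_d(X,Z_2)\,\mathrm{Cov}_d(Z_1,Z_2)^+\,(Z_1-\mathbb E_dZ_1),
$$

where $+$ denotes the pseudoinverse. Define $M_2$ by exchanging the blocks, and write $\bar x=(1;x)$.

**Theorem 3 (Identification under linearity).** *Suppose Assumptions 1, 3 and 4 hold, $c_d$ is affine, and $P_d(M\in\cdot\mid S)$ has full support with positive probability. Then an affine function $h$ satisfies*

$$
\mathbb E_d\big[Y\,h(M_1)\,(\bar M_2\bar X^\top-\bar X\bar M_2^\top)\big]=0\tag{Symmetry Equation}
$$

*if and only if $h$ is a scalar multiple of $c_d$. The sign is fixed by $\mathbb E_d[Y\{c_d(X)-c_d(M_1)\}]>0$.*

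No rank condition on this system is assumed, because its rank follows from the clinician's optimization. If $\mathcal M$ has $r+1$ points, every criterion is affine. For $r=1$ and $c_d(m)=m-t_d$, the equation gives

$$
t_d=\frac{\mathbb E_d[Y\,M_1\,(X-M_2)]}{\mathbb E_d[Y\,(X-M_2)]}.\tag{2}
$$

This is an instrumental variable ratio whose instrument is a proxy for the laboratory error.

### 2.3. Testing for bias

Write $h(m)=\beta^\top\bar m$. Let $A_d\beta$ be the vector of entries above the diagonal on the left side of the Symmetry Equation. Let $\beta_d$ be the coefficient vector of $c_d$, scaled to unit length. Theorem 3 says that $\ker A_d$ is spanned by $\beta_d$.

Estimate $A_d$ by sample moments, truncating the sample covariance of $Z_1$ and $Z_2$ to rank $r$ before taking its pseudoinverse. Let $\hat\beta_d$ be a unit eigenvector for the smallest eigenvalue of $\hat A_d^\top\hat A_d$. Choose its sign by the sample version of the inequality in Theorem 3.

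**Theorem 4 (Inference).** *Let the conditions of Theorem 3 hold in both groups. Suppose the data are i.i.d., $r$ is known, $0<P(D=1)<1$ and $\mathbb E\|Z\|^6<\infty$. Then*

$$
\sqrt n(\hat\beta_d-\beta_d)=-A_d^+\sqrt n(\hat A_d-A_d)\beta_d+o_p(1).
$$

*The difference $\hat\beta_1-\hat\beta_0$ is root-$n$ asymptotically normal, and the delta-method estimate $\hat V$ of its asymptotic covariance is consistent. Let $\hat q$ be the $1-\alpha$ quantile of $\|N(0,\hat V)\|$. The test that rejects when*

$$
\sqrt n\,\|\hat\beta_1-\hat\beta_0\|>\hat q+n^{-1/4}
$$

*has limiting rejection probability at most $\alpha$ if $\beta_0=\beta_1$, and one otherwise.*

The Symmetry Equation also has a meaning when the clinician is not Bayesian.

**Proposition 1 (Cost of a violation).** *Suppose Assumption 4 holds, in coordinates with $\Psi=I$, and $Z$ is independent of $S$ given $(M,D)$. Let $Y=y_D(X,S)$ for any measurable binary rules $y_0,y_1$, and put $R=\max_{m\in\mathcal M}\|\bar m\|$. For every $h(m)=\beta^\top\bar m$ with $\|\beta\|=1$, there is a rigid motion $T$ of $\mathbb R^r$ such that*

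$$
\mathbb E_d[h(M)\,y_d(TX,S)]-\mathbb E_d[h(M)\,Y]\ \ge\ \frac{\|A_d\beta\|^2}{2R^3}.
$$

Suppose the stacked matrix $(A_0;A_1)$ has smallest singular value $\sigma>0$. Then, under every common affine standard of unit norm, some group loses at least $\sigma^2/(4R^3)$ in expected benefit. The clinician could have avoided this loss with the same information.

## 3. Examples

### 3.1. A binary disease

Let $M\in\{0,1\}$ have prevalence $\pi_d$. Let $X$ and $S$ each equal $M$ plus independent standard normal noise. A clinician with accurate beliefs and threshold $t_d$ diagnoses when

$$
X+S>k_d,\qquad k_d=1+\operatorname{logit}t_d-\operatorname{logit}\pi_d.
$$

Hence $P_d(Y=1\mid M=m)=\Phi((2m-k_d)/\sqrt2)$, and $\theta$ has the sign of $k_0-k_1$. For $(\pi_0,\pi_1)=(0.2,0.4)$ we obtain the following.

| $(t_0,t_1)$ | Clinician | Direct effect |
|---|---|---|
| $(0.3,\,0.3)$ | unbiased | $\theta>0$ |
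| $(0.2,\,0.4)$ | stricter with group 1 | $\theta=0$ |
| $(0.3,\,0.4)$ | stricter with group 1 | $\theta>0$ |

The direct effect is misleading about bias in all three rows. By contrast, $\mathbb E_d[Y\varepsilon\mid M=m]$ is proportional to $\exp\{-(2m-k_d)^2/4\}$. The ratio (2) therefore has logit equal to $\operatorname{logit}\pi_d+k_d-1$, and it returns $t_d$ exactly.

### 3.2. A laboratory that is not rich

Richness cannot be dropped from Corollary 1. Let $\mathcal M=[0,1]$ and $u(m)=m-t$, and let $X$ be a single reading of $M$ with standard normal noise. Rule (1) is then $\mathbf 1\{X>k(t,Q)\}$ for a finite cutoff. Reweighting $Q$ by $e^{am}$ lowers that cutoff by $a$. For any $t'\in(0,1)$, the choice $a=k(t',Q)-k(t,Q)$ makes a clinician with threshold $t'$ reproduce every diagnosis. With unrestricted impressions, the threshold is thus entirely unidentified. Theorem 3 restores identification when impressions are calibrated.

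## 4. Discussion

### 4.1. Limitations

Assumption 1 has three substantive parts. First, the impression must be independent of the laboratory noise given health. This fails if earlier results drive further unrecorded examinations, or if the impression determines which tests are ordered. Routine panels and scheduled monitoring are the natural settings. Second, the clinician must weigh the laboratory results correctly, although Proposition 1 does not need this. Third, the standard is fixed within a group and stratum. If it varies between clinicians, their identity must be included in $W$.

Theorem 1 is an identification result. Its inversion should be expected to be severely ill-posed, and we prove no rate for it. The root-$n$ guarantee covers affine criteria with Gaussian noise, and it is pointwise in the data-generating law.

### 4.2. Interpretation and application of results

Liu et al. report $\theta=0.14$ for chronic kidney disease in Black patients. They find the sign surprising, since a race-based equation then in use under-detected the disease. The third row of our table shows that a positive direct effect is compatible with a stricter standard when prevalence is higher. We do not claim that this explains their estimate.

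Our model does include such race corrections. Under Gaussian noise, reading $X+\delta_d$ in place of $X$ multiplies the impression by $\exp\{\delta_d^\top\Psi^{-1}\mu(m)\}$. The correction therefore acts as a stereotype.

An audit can report $\theta$ as the size of a disparity and use the present results to find its source. The distinction matters in practice, since a common guideline addresses double standards, feedback addresses miscalibration, and better tests reduce reliance on base rates.

## Appendix A. Proof of main theoretical claims

We fix a group and drop the subscript $d$. Tildes mark a competing model with the same observed law. By the definition of $\mathcal L$, every $\ell\in\mathcal L$ is a uniform limit of functions $a_j\ell_{x_j}$ with $a_j>0$. The points $x_j$ can be chosen in any prescribed set of full measure.

### A.1. What the proxies reveal

#### Intuition

The proxies recover the diagnosis rate for each health state and laboratory result. Since the impression is independent of the noise, this tells us how the same population of impressions would respond to any likelihood in $\mathcal L$.

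#### Proofs

**Lemma 2.** *Under Assumptions 1 and 2, the law of $(M,X,Y)$ is identified.*

*Proof.* For a measurable set $E$, let $\pi_E=P(M\in\cdot,\,Z\in E)$. The measure $P(X\in\cdot,\,Z\in E)$ has density $x\mapsto\pi_E(\ell_x)$. Hence $\pi_E$ and $\tilde\pi_E$ agree on almost every $\ell_x$. They then agree on $\mathcal L$, and so on $C(\mathcal M)$. Thus the law of $(M,Z)$ is identified.

For bounded $\phi$, conditional independence gives

$$
\mathbb E[\phi(X,Y)\mid Z]=\mathbb E\big[\mathbb E[\phi(X,Y)\mid M]\mid Z\big].
$$

Completeness of $Z$ now determines $\mathbb E[\phi(X,Y)\mid M]$. ∎

**Lemma 3.** *Consider two models with the same density $p$ and the same law of $(M,X,Y)$. Suppose their diagnoses are $\mathbf 1\{B(\ell_X)>0\}$ and $\mathbf 1\{\tilde B(\ell_X)>0\}$, where $B,\tilde B$ are random finite signed measures independent of $X$ given $M$. Call $\ell$ tie-free if $P(B(\ell)=0,\,B\neq0)=0$ and the same holds for $\tilde B$. Then, for every tie-free $\ell\in\mathcal L$ and bounded measurable $a$,*

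$$
\mathbb E[a(M)\mathbf 1\{B(\ell)>0\}]=\tilde{\mathbb E}[a(M)\mathbf 1\{\tilde B(\ell)>0\}].\tag{3}
$$

*Proof.* A version of $P(Y=1\mid M=m,X=x)$ is $P(B(\ell_x)>0\mid M=m)$. Since $p>0$, the law of $(M,X)$ is equivalent to the product of its marginals. By Fubini's theorem, (3) holds with $\ell=\ell_x$ for almost every $x$. It also holds for positive multiples of these functions. Let such multiples converge uniformly to $\ell$. The indicators converge almost surely because $\ell$ is tie-free, and dominated convergence applies. ∎

### A.2. Proof of Theorem 1 and Corollary 1

#### Intuition

A diagnosis compares the weight of belief in its favor with the weight against it. Rescaling the likelihood on the unfavorable states reveals the distribution of the ratio of these weights. Imaginary powers of the ratio factor into a term for each side. Perturbing the two sides separately then reveals all their joint moments.

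#### Proofs

*Proof of Theorem 1.* Lemmas 2 and 3 apply. Since $\mathcal L$ is closed, it contains every nonnegative continuous function.

*Step 1: the standards have compatible signs.* Suppose $u(m)>0>\tilde u(m)$ at some $m$. Take a nonzero continuous $\ell\ge0$ supported where both inequalities hold. Full support of the impressions gives $B(\ell)>0$ and $\tilde B(\ell)<0$ almost surely. This contradicts (3). By symmetry, $u\tilde u\ge0$ everywhere.

Put $g_+=u_++\tilde u_+$ and $g_-=u_-+\tilde u_-$, using positive and negative parts. Then $g_+g_-=0$. Both $B$ and $\tilde B$ are nonnegative on $\{g_+>0\}$, nonpositive on $\{g_->0\}$, and zero elsewhere. Define

$$
b_+=B(g_+),\quad b_-=-B(g_-),\quad \rho=\frac{b_+}{b_-},\quad \nu_+=\frac{g_+B}{b_+},\quad \nu_-=\frac{-g_-B}{b_-}.
$$

Almost surely $b_\pm>0$, and $\nu_\pm$ are probability measures. The measure $B$ is $\rho\nu_+/g_+-\nu_-/g_-$ divided by its total variation. The same measurable formula recovers $\tilde B$ from the corresponding tilde quantities. It therefore suffices to show that $(M,\rho,\nu_+,\nu_-)$ has the same law in both models.

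*Step 2: ratios.* Fix $f,k\in C(\mathcal M)$ and a Borel set $E\subseteq\mathcal M$. Put $\xi=\nu_+(f)$ and $\zeta=\nu_-(k)$. For real $a,b$ with $|a|\|f\|_\infty<1$ and $|b|\|k\|_\infty<1$, and for $\tau>0$, let

$$
\ell=g_+(1+af)+\tau g_-(1+bk)\in\mathcal L.
$$

Then $B(\ell)$ has the sign of $\Lambda-\tau$, where

$$
\Lambda=\rho\,\frac{1+a\xi}{1+b\zeta}>0.
$$

All but countably many $\tau$ give a tie-free $\ell$. By (3), the restriction of the law of $\Lambda$ to $\{M\in E\}$ is the same in both models. Hence, for every real $s$, the models agree on

$$
\mathbb E[\mathbf 1_E(M)\Lambda^{is}]=\sum_{j,l\ge0}\binom{is}{j}\binom{-is}{l}a^jb^l\;\mathbb E[\mathbf 1_E(M)\rho^{is}\xi^j\zeta^l].
$$

The expansion is justified by absolute convergence, since $|\rho^{is}|=1$, $|\xi|\le\|f\|_\infty$ and $|\zeta|\le\|k\|_\infty$.

*Step 3: inversion.* For real $s\ne0$, none of the binomial coefficients vanishes. Comparing coefficients of $a^jb^l$ shows that the models agree on every $\mathbb E[\mathbf 1_E(M)\rho^{is}\xi^j\zeta^l]$. Continuity extends this to $s=0$. Multiplying by $i^{j+l}/(j!\,l!)$ and summing, we find that they agree on

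$$
\mathbb E\big[\mathbf 1_E(M)\exp\{i(s\log\rho+\nu_+(f)+\nu_-(k))\}\big]
$$

for all $E,s,f,k$. By linearity in $f$ and $k$, these are the joint characteristic functions, on $\{M\in E\}$, of $\log\rho$ and any finitely many integrals against $\nu_\pm$. Such integrals generate the Borel $\sigma$-field on the probability measures on $\mathcal M$. The two laws of $(M,\rho,\nu_+,\nu_-)$ therefore coincide. ∎

*Proof of Corollary 1.* The range of $v$ is an interval containing $t$ and $\tilde t$. If they differed, some $v(m)$ would lie strictly between them, contradicting Step 1. Thus $t$ is identified. The impression $Q$ is the normalization of $B/(v-t)$, so the law of $(M,Q)$ is identified as well. Finally, $X$ is independent of $Q$ given $(M,D)$ and has a known conditional density. The law of $(D,M,Q,X)$ is therefore identified, and with the thresholds it determines the law of $(D,M,Y,Y',Y'')$. ∎

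### A.3. Proof of Lemma 1

#### Intuition

With heavy-tailed errors, readings spread evenly over a long interval give an almost flat likelihood. Small displacements of these readings bend it into any desired shape.

#### Proof

(a) Let $\Psi$ be the noise covariance. Up to a constant in $m$,

$$
\log\ell_x(m)=x^\top\Psi^{-1}\mu(m)-\tfrac12\mu(m)^\top\Psi^{-1}\mu(m).
$$

Every function on $\mathcal M$ is affine in $\mu(m)$. Hence every positive function is a multiple of some $\ell_x$. Each $\ell_x$ lies in the support of $\ell_X$, because $X$ has a positive density and $x\mapsto\ell_x$ is continuous.

(b) For the same reason, every list of readings whose length $n$ is in the support of $N$ gives a likelihood in $\mathcal L$. Let $I$ be a compact interval containing $\mu(\mathcal M)$. Fix a continuous, compactly supported function $a$ on $\mathbb R$ and a positive integer $K$. Put $i_-=-\lfloor n/2\rfloor$ and $i_+=i_-+n-1$. Choose the readings

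$$
x_i=\frac{i+a(i/K)}{K},\qquad i_-\le i\le i_+.
$$

Up to a constant, their log likelihood at $y=\mu(m)$ is $H(y)+J(y)$, where

$$
H(y)=\sum_i g(i/K-y),\qquad J(y)=\sum_i\{g(x_i-y)-g(i/K-y)\}.
$$

First let $n\to\infty$ along the support of $N$, with $K$ fixed. Telescoping gives

$$
H(y+1/K)-H(y)=g\big((i_--1)/K-y\big)-g\big(i_+/K-y\big).
$$

This tends to zero uniformly on $I$, because $g$ is even and $g'$ vanishes at infinity. Comparing each term of $H'$ with an integral over a cell of length $1/K$ gives

$$
\big|H'(y)-K\{H(y+1/K)-H(y)\}\big|\le\|g''\|_1.
$$

Two points of $I$ are separated by a bounded number of steps of length $1/K$ and one shorter step. The oscillation of $H$ on $I$ is therefore at most $\|g''\|_1/K+o(1)$.

For large $n$, the sum $J$ does not depend on $n$ and has $O(K)$ nonzero terms. Each equals $K^{-1}a(i/K)g'(i/K-y)+O(K^{-2})$, uniformly on $I$. As $K\to\infty$, it follows that $J$ converges uniformly on $I$ to

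$$
F_a(y)=\int a(x)\,g'(x-y)\,dx.
$$

Hence $\exp(F_a\circ\mu)\in\mathcal L$.

The functions $F_a$ form a linear subspace of $C(I)$. Suppose a finite signed measure $\omega$ on $I$ annihilates it. Then $g'*\omega=0$, and so $g''*\omega=0$. The function $g''$ is integrable and is not identically zero, so its Fourier transform is nonzero on some interval. The Fourier transform of $\omega$ vanishes on that interval and is entire. Thus $\omega=0$, and the subspace is dense by the Hahn–Banach theorem.

Since $\mu$ is a homeomorphism onto its image, every continuous function on $\mathcal M$ equals $F\circ\mu$ for some $F\in C(I)$. Closedness of $\mathcal L$ completes the proof. ∎

### A.4. An identity at the margin

#### Intuition

A small change in the evidence affects only patients at the margin of diagnosis. The identity below combines two such changes so that the true criterion $c$ contributes nothing. For a rival criterion $h$, each marginal patient contributes the Gram determinant of $c$ and $h$. These determinants are nonnegative, so they cannot cancel across private signals.

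#### Proof

Let $\nu$ be a finite measure for a pair $(U,S)$, with $U\in\mathbb R^k$ bounded. Let $\nu_s$ be the conditional probability law of $U$ given $S=s$. For $z\in\mathbb R^k$, write

$$
L=\int e^{z\cdot U}d\nu_s,\qquad \langle f\rangle=L^{-1}\int f(U)\,e^{z\cdot U}d\nu_s.
$$

Let $\psi\ge0$ be a $C^1$ function with $\int(\psi+\|\nabla\psi\|)e^{a\|z\|}dz<\infty$ for every $a$. For affine $f$, put $f^\psi=f(0)\psi-\nabla f\cdot\nabla\psi$. Fix an affine function $c$ and let $y(z,s)=\mathbf 1\{\langle c\rangle>0\}$. For affine $h,f,g$, define

$$
\Gamma(h;f,g)=\iint y(z,S)\,e^{z\cdot U}h(U)\,\{f(U)g^\psi(z)-g(U)f^\psi(z)\}\,dz\,d\nu.
$$

**Lemma 4.** *(a) $\Gamma(c;f,g)=0$ for all affine $f,g$.*

*(b) $\Gamma(h;h,c)>0$ if, for a set of $s$ of positive measure, $c$ and $h$ are linearly independent in $L^2(\nu_s)$ and $\langle c\rangle=0$ at some $z$ with $\psi(z)>0$.*

*Proof.* Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\sigma_\delta(t)=\sigma(t/\delta)$. Define $\Gamma_\delta$ by replacing $y$ with $\sigma_\delta(\langle c\rangle)$. Dominated convergence gives $\Gamma_\delta\to\Gamma$ as $\delta\downarrow0$.

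Let $\partial_f$ denote differentiation in $z$ along the vector $\nabla f$. Direct calculation gives

$$
f^\psi e^{z\cdot U}=f(U)\,\psi e^{z\cdot U}-\partial_f(\psi e^{z\cdot U}),\qquad \partial_f\langle c\rangle=\langle cf\rangle-\langle c\rangle\langle f\rangle.
$$

Substitute the first identity into $\Gamma_\delta$. The terms without derivatives cancel. The function $\sigma_\delta(\langle c\rangle)$ and its gradient are bounded, so we may integrate by parts:

$$
\Gamma_\delta=\iint\psi L\,\sigma_\delta'(\langle c\rangle)\,\{\langle hf\rangle\,\partial_g\langle c\rangle-\langle hg\rangle\,\partial_f\langle c\rangle\}\,dz\,\nu(ds).
$$

Now use the second identity. The function $t\sigma_\delta'(t)$ is uniformly bounded and tends to zero pointwise. The terms containing the factor $\langle c\rangle$ therefore vanish in the limit, and

$$
\Gamma(h;f,g)=\lim_{\delta\downarrow0}\iint\psi L\,\sigma_\delta'(\langle c\rangle)\,\{\langle hf\rangle\langle cg\rangle-\langle hg\rangle\langle cf\rangle\}\,dz\,\nu(ds).\tag{4}
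$$

For $h=c$ the expression in braces is zero. This proves (a).

For $(f,g)=(h,c)$ it equals $\Delta=\langle h^2\rangle\langle c^2\rangle-\langle hc\rangle^2\ge0$. Fix $s$ as in (b), and a point $z_0$ with $\langle c\rangle=0$ and $\psi>0$. At $z_0$, linear independence gives $\Delta>0$ and $\partial_c\langle c\rangle=\langle c^2\rangle>0$.

By continuity, there is a small closed cylinder around $z_0$, with axis parallel to $\nabla c$, on which $\psi L\Delta\ge\eta\,\partial_c\langle c\rangle>0$ for some $\eta>0$. We can choose it so that $\langle c\rangle$ is negative on one end face and positive on the other. For small $\delta$, the function $\sigma_\delta(\langle c\rangle)$ rises from $0$ to $1$ along every segment joining these faces. The inner integral in (4) is then at least $\eta\|\nabla c\|$ times the area of a face, where that area is $1$ if $k=1$. Fatou's lemma in $s$ proves (b). ∎

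### A.5. Proof of Theorem 2

Let the competing model have criterion $\tilde c\in\mathcal C$ and signal $\tilde S$. Lemmas 2 and 3 apply with the unnormalized measures

$$
B=c\,P(M\in\cdot\mid S),\qquad \tilde B=\tilde c\,\tilde P(M\in\cdot\mid\tilde S).
$$

For positive $\ell$ and $B\ne0$, the map $a\mapsto B(\ell e^{ac})$ is strictly increasing. Indeed, its derivative is $\mathbb E[(c^2\ell e^{ac})(M)\mid S]>0$. The same holds for $\tilde B$ and $\tilde c$.

*Step 1: a square of likelihoods that meets the margin.* Take a signal value in the event of condition (ii). By convexity and continuity, $B(\ell_*e^f)=0$ for some $f\in\mathcal O$. Fix a countable dense subset of $\mathcal O$. By openness and strict monotonicity, there are $f_0$ in this subset and a rational $\epsilon>0$ such that

$$
f_0+z_1c+z_2\tilde c\in\mathcal O\ \text{ for all }z\in[-\epsilon,\epsilon]^2,\qquad B(\ell_*e^{f_0-\epsilon c/2})<0<B(\ell_*e^{f_0+\epsilon c/2}).\tag{5}
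$$

There are countably many pairs $(f_0,\epsilon)$, so one pair satisfies (5) for a set of such signal values of positive probability. Fix it and put $\ell^z=\ell_*e^{f_0+z_1c+z_2\tilde c}$. This function lies in $\mathcal L$ for $z$ in the square. Strict monotonicity in $z_1$ for $B$, and in $z_2$ for $\tilde B$, shows by Fubini's theorem that $\ell^z$ is tie-free for almost every $z$.

*Step 2: proportionality.* Put $U=(c(M),\tilde c(M))$, and regard $c$ and $\tilde c$ as its coordinates. In each model, let $\nu$ be the law of $U$ and the signal, weighted by $(\ell_*e^{f_0})(M)$. Let $\psi$ be a $C^1$ function that is positive exactly on the open square.

The indicator in Lemma 4 is $\mathbf 1\{B(\ell^z)>0\}$ in the first model and $\mathbf 1\{\tilde B(\ell^z)>0\}$ in the second. For fixed $z$, the rest of the integrand is the same bounded function of $M$ in both. By (3), the two models give the same value of $\Gamma(\tilde c;\tilde c,c)$.

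In the second model this value is zero, by Lemma 4(a). Suppose $c$ and $\tilde c$ were linearly independent in $C(\mathcal M)$. They would then be linearly independent in $L^2$ of every measure of full support. By (5) and Lemma 4(b), the value in the first model would be positive. Hence $\tilde c=\lambda c$ for some $\lambda$.

*Step 3: the sign.* Set $z_2=0$. All but countably many $z_1$ now give a tie-free likelihood. The probability that $B(\ell^z)>0$ is nondecreasing in $z_1$, and by (5) it is strictly larger at $\epsilon/2$ than at $-\epsilon/2$. If $\lambda\le0$, the corresponding probability for $\tilde B$ is nonincreasing. This contradicts (3), so $\lambda>0$. ∎

### A.6. Proof of Theorem 3

The law of $M$ has full support, so $\Sigma=\mathrm{Var}(M)$ is invertible. We have $\mathrm{Cov}(X,Z_2)=\Sigma G_2^\top$ and $\mathrm{Cov}(Z_1,Z_2)=G_1\Sigma G_2^\top$. Therefore

$$
\mathrm{Cov}(X,Z_2)\,\mathrm{Cov}(Z_1,Z_2)^+=\Sigma G_2^\top(G_2^\top)^+\Sigma^{-1}G_1^+=G_1^+.
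$$

It follows that $\mathbb E[M_1\mid M]=M$, and likewise for $M_2$. Given $M$, the two scores and the pair $(X,Y)$ are mutually independent. We may thus replace both scores by $M$ in the Symmetry Equation, which becomes

$$
\mathbb E\big[Y\,h(M)\,\{f(M)g(X)-g(M)f(X)\}\big]=0\quad\text{for all affine }f,g.\tag{6}
$$

This condition is unchanged by an invertible linear change of coordinates, so assume $\Psi=I$.

Apply Lemma 4 with $U=M$. Let $\psi$ be the standard normal density, and let $\nu$ be the law of $(M,S)$ weighted by $e^{-\|M\|^2/2}$. Then $f^\psi(z)=f(z)\psi(z)$, and $\psi(z)e^{z\cdot M}dz\,d\nu$ is the law of $(X,M,S)$. Also $Y=y(X,S)$. The left side of (6) is therefore $\Gamma(h;f,g)$.

Lemma 4(a) shows that every multiple of $c$ solves (6). For the converse, let $\nu_s$ have full support. Along any line in direction $\nabla c$, the mean $\langle c\rangle$ increases from $\min c<0$ to $\max c>0$, so it has a zero. Suppose $h$ is not a multiple of $c$. Since $\mathcal M$ lies in no hyperplane, $c$ and $h$ are linearly independent in $L^2(\nu_s)$. Lemma 4(b) gives $\Gamma(h;h,c)>0$, so (6) fails.

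Finally, $\mathbb E[Y\{c(X)-c(M_1)\}]=\mathbb E[Y\,\nabla c\cdot\varepsilon]$. Condition on $M$, $S$ and the component of $\varepsilon$ orthogonal to $\nabla c$. Then $Y$ is a nondecreasing function of the centered normal variable $\nabla c\cdot\varepsilon$. It takes both values when $\nu_s$ has full support. The expectation is therefore positive. ∎

### A.7. Proof of Theorem 4

The estimators depend on finitely many sample means. Each averages a group indicator, possibly multiplied by $Y$, times at most one coordinate from each of $X$, $Z_1$ and $Z_2$. These products have finite variance by Hölder's inequality.

Near a matrix of rank $r$, the pseudoinverse of the rank-$r$ truncation is smooth, because the $r$th singular value is separated from the rest. By Theorem 3, zero is a simple eigenvalue of $A^\top A$. Its unit eigenvector is thus locally a smooth function of $A$. Since $A\beta=0$, the derivative in direction $E$ is

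$$
-(A^\top A)^+(E^\top A+A^\top E)\beta=-A^+E\beta.
$$

The sign inequality is strict, so the estimated sign is correct with probability tending to one. The central limit theorem and the delta method now give the expansion, asymptotic normality with some covariance $V$, and consistency of $\hat V$.

Suppose $\beta_0=\beta_1$. If $V\ne0$, the distribution function of $\|N(0,V)\|$ is continuous and strictly increasing on $(0,\infty)$. The rejection probability then tends to $\alpha$. If $V=0$, the linear term in the sample means vanishes almost surely. The statistic is then $O_p(n^{-1/2})$, and the rejection probability tends to zero. If $\beta_0\ne\beta_1$, the statistic diverges while $\hat q=O_p(1)$. ∎

### A.8. Proof of Proposition 1

Put $\Omega=\mathbb E[Yh(M)(\bar M\bar X^\top-\bar X\bar M^\top)]$, with rows and columns indexed from $0$ to $r$. This is the matrix in the Symmetry Equation. To see this, note that the calculation in A.6 did not use the decision rule. It also gives $\mathbb E[M_k\mid M]=M$ when $\Sigma$ is singular, after restriction to the range of $\Sigma$.

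Let $a=\|A\beta\|$. Antisymmetry gives $\|\Omega\|_F^2=2a^2$ and $\|\Omega\|_{\rm op}\le a$. Define a vector field by

$$
\phi_j(m)=\sum_{i=0}^r\bar m_i\Omega_{ij},\qquad j=1,\dots,r.
$$

Its linear part is antisymmetric, so its flow $T_\tau$ consists of rigid motions. A trajectory starting in $\mathcal M$ has speed at most $aR$ and acceleration at most $a^2R$. Taking the Frobenius inner product of $\Omega$ with its definition yields

$$
a^2=\mathbb E[Y\,h(M)\,\phi(M)\cdot\varepsilon].
$$

Let $P_s(m)=\mathbb E[y(m+\varepsilon,s)]$. For a unit vector $e$, differentiating the normal density gives

$$
\partial_eP_s=\mathbb E[y\,(e\cdot\varepsilon)],\qquad \partial_e^2P_s=\mathbb E[y\,\{(e\cdot\varepsilon)^2-1\}].
$$

Since $0\le y\le1$, their absolute values are at most $(2\pi)^{-1/2}$ and $(2/\pi)^{1/2}\exp(-1/2)$ respectively. Both bounds are below $1/2$.

Rotation invariance of $\varepsilon$ gives

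$$
F(\tau):=\mathbb E[h(M)\,y(T_\tau X,S)]=\mathbb E[h(M)\,P_S(T_\tau M)].
$$

Hence $F'(0)=a^2$. Since $|h|\le R$ on $\mathcal M$ and $R\ge1$,

$$
|F''(\tau)|\le R\big(\tfrac12a^2R^2+\tfrac12a^2R\big)\le a^2R^3.
$$

Taylor's theorem at $\tau=R^{-3}$ gives $F(\tau)-F(0)\ge a^2/(2R^3)$. ∎
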